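\documentclass{siamltex}

\usepackage{amsmath,amsfonts}
\usepackage[round]{natbib}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\uu}{{\bf u}}
\newcommand{\bhp}{{\mathcal B}}
\renewcommand{\O}{{\mathcal O}}
\newcommand{\JxA}{{\mathcal J}_x(A)}
\newcommand{\Jxb}{{\mathcal J}_x(b)}
\newcommand{\XxA}{\chi_x(A)}
\newcommand{\Xxb}{\chi_x(b)}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Unattainability of Stability in the Standard Rounding Model for Indefinite Least Squares Problems with Unperturbed Right-Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Grcar [arXiv:1004.4921] found indefinite least squares problems whose condition number with respect to the matrix $A$ is arbitrarily smaller than the bound of Bojanczyk, Higham, and Patel. In the standard model of rounding, and for three or more equations, no algorithm can guarantee the accuracy that this condition number promises. If backward errors must be assigned to $A$ alone, then the best worst-case backward error on numerically well-posed problems has order $\sqrt{\uu}$, where $\uu$ is the unit roundoff. The obstacle is a single number. An arithmetic permits backward error of order $\uu$ if and only if it can evaluate the indefinite form $b^tJb$ to an accuracy that is specified here. One compensated dot product suffices.
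\end{abstract}

\begin{keywords}
backward stability, condition number, forward stability, indefinite linear least squares, lower bounds
\end{keywords}

\begin{AMS}
primary 65F20; secondary 15A63, 65F35, 65G50
\end{AMS}

\section{Introduction}

\citet{Grcar2010} showed that the perturbation bound of \citet*{Bojanczyk2003} for indefinite least squares problems can be a gross overestimate. He inferred that one algorithm had not been proved forward stable. This paper takes up the first of his two settings, in which only $A$ is perturbed, and shows that there the negative conclusion extends as far as it could: \textit{no} algorithm is forward stable or backward stable. The statement concerns problems with at least three equations and worst-case errors in the standard model of rounding. Neither restriction can be removed.

Section \ref{sec:background} fixes the terminology. Section \ref{sec:forward} bounds the forward error of every algorithm from below. On Grcar's first example, padded to three or more rows, the unavoidable error has the size of the very coefficient that he showed to be an overestimate. Section \ref{sec:backward} finds the optimal backward error, to within factors that depend on the dimensions, for every normalization of $b$ between zero and the customary one. Section \ref{sec:number} identifies what must be added to the model to restore stability.

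\section{Background}
\label{sec:background}

This section defines the problems, the measures of error, and the algorithms, and it reviews what is known about them.

\subsection{Indefinite Linear Least Squares (ILS)}

Let $J = \mathrm{diag}(I,-I)$ have blocks of orders $m_+ \ge 1$ and $m_- \ge 1$, and let $m = m_+ + m_-$. Subscripts $\pm$ denote the corresponding blocks of rows. Put
\[
\ip{v}{w} = v^tJw , \qquad q(v) = \ip{v}{v} .
\]
Norms without subscripts are $2$-norms. Call $A \in \reals^{m \times n}$ \textit{admissible} if $A^tJA$ is positive definite, which requires $n \le m_+$. For such $A$, the ILS problem $(A,b)$ asks for the minimizer $x$ of $q(b-Ax)$. It is characterized by the optimality condition $A^tJ(b-Ax)=0$. Every vector $y$ satisfies
\begin{equation}
\label{eqn:identity}
q(b) - q(2Ay-b) = 4 \ip{Ay}{b-Ay} ,
\end{equation}
so the optimality condition implies $q(2Ax-b) = q(b)$.

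The \textit{margin} of $A$ is its relative distance from ill-posedness,
\[
d(A) = \inf \{ \|E\|_F / \|A\|_F : \mbox{$A+E$ is not admissible} \} .
\]
A problem is \textit{numerically well posed} if its margin is at least a suitable constant times the unit roundoff $\uu$.

\subsection{Condition Numbers and Backward Errors}

Let $r = b-Ax$ and $M = A^tJA$. The Jacobian matrices of $x$ are given by
\begin{equation}
\label{eqn:jacobians}
\JxA \, \mathrm{vec}(E) = M^{-1}(E^tJr - A^tJEx) , \qquad \Jxb = M^{-1}A^tJ .
\end{equation}
For $x \ne 0$ the condition numbers, in the notation of \citet{Grcar2010}, are
\[
\XxA = \frac{\|A\|_F \, \|\JxA\|}{\|x\|} , \qquad \Xxb = \frac{\|b\| \, \|\Jxb\|}{\|x\|} .
\]
In place of $\XxA$, the bound of Bojanczyk et al.\ has the coefficient
\[
\bhp = \|A\|_F \left( \|M^{-1}A^t\| + \|M^{-1}\| \frac{\|r\|}{\|x\|} \right) \ge \XxA .
\]

These authors and Grcar allow any normalizing factor for perturbations to $b$. Write that factor as $\omega \|b\|$, with $0 \le \omega \le 1$. The \textit{backward error} $\eta_\omega$ of a vector is the infimum of those $\epsilon$ for which it solves an ILS problem $(A+E,b+f)$ with
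\[
\|E\|_F \le \epsilon \|A\|_F , \qquad \|f\| \le \epsilon \, \omega \|b\| , \qquad \mbox{$A+E$ admissible.}
\]
The customary choice is $\omega = 1$. Section 3 of \citet{Grcar2010} has $\omega = 0$. With that choice, backward stability means $\eta_0 = \O(\uu)$, and forward stability means a relative error $\O(\XxA \, \uu)$ to first order.

The problem $(A,b)$ is \textit{equivalent} to $(s_1UA, s_2Ub)$ whenever $s_1,s_2>0$ and $U = \mathrm{diag}(U_+,U_-)$ is orthogonal. Vectors computed for the second problem will be multiplied by $s_1/s_2$ and regarded as approximate solutions of the first. Equivalence preserves relative errors, $\eta_\omega$, $d(A)$, $\XxA$, $\Xxb$, and $\bhp$.

\subsection{Algorithms}
\label{sec:algorithms}

In the \textit{standard model} \citep[sec.\ 2.2]{Higham2002}, each addition, subtraction, multiplication, division, and square root returns its exact result times $1+\xi$. Nothing is assumed about $\xi$ except $|\xi| \le \uu < 1$.

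An \textit{algorithm} is a finite program that reads the real entries of $A$ and $b$ exactly. It may use the five rounded operations, finitely many real constants, and exact copying, negation, and comparison. It may branch and loop with no limit on its running time, and it may be designed for the given dimensions and the given $\uu$. Failure to return a vector counts as an infinite error. An algorithm \textit{can commit} an error if some permitted values of the $\xi$ produce that error.

\subsection{Earlier Work}

For ordinary least squares problems the choice of $\omega$ is immaterial. Householder's method is backward stable with perturbations only to $A$ \citep[thm.\ 19.1]{Trefethen1997}. Indeed, a small relative change to $b$ is a small rotation and dilation, whose inverse can be applied to $A$ instead.

For ILS problems, the algorithms of \citet*{Chandrasekaran1998} and \citet{Xu2004} are backward stable when both $A$ and $b$ may be perturbed. \citet{Li2016} give formulas for the condition number with arbitrary weights on $A$ and $b$. \citet{Diao2016} estimate the weighted backward error of a given vector by linearization. These results do not determine what an algorithm can achieve when $\omega$ is small.

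The closest impossibility theorem is due to \citet*{Demmel2005}. They show that rounded additions, subtractions, and multiplications can evaluate a polynomial to high relative accuracy only if its zero set is built from the hyperplanes $v_i = 0$ and $v_i = \pm v_j$. This condition excludes $q$ when $m \ge 3$. The special role of data with equal magnitudes is taken from their work. The bounds needed here are quantitative, and they concern a solution that is far from zero.

\section{Forward Errors}
\label{sec:forward}

This section shows that no algorithm escapes $\Xxb$ when it dominates $\XxA$, even though $b$ is supplied exactly. Subsection \ref{sec:twins} constructs two problems that an algorithm cannot tell apart. Subsection \ref{sec:when} compares their solutions, and subsection \ref{sec:first} gives an example.

\subsection{Indistinguishable Problems}
\label{sec:twins}

An algorithm may read an entry of $b$ many times and may subtract nearby numbers from it. It is therefore not evident that rounding errors can hide a change to that entry. The proof below hides the change by distorting the whole number line.

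\begin{lemma}
\label{lem:twins}
Let $m \ge 3$ and $b \ne 0$. One of the vectors $(b_+,0)$ and $(0,b_-)$, call it $b^\circ$, has $\|b^\circ\| \ge \frac23 \|b\|$ and the following property. Put
\[
b' = b + \frac{\uu}{30} \, b^\circ .
\]
Given an admissible $A$, an algorithm, and $\Gamma > 0$, one equivalence can be applied to both $(A,b)$ and $(A,b')$ with this effect. If the algorithm returns $y$ for the first problem when all $\xi = 0$, and if $\|y\| \le \Gamma$, then for some rounding errors it returns the same $y$ for the second problem.
\end{lemma}

\begin{proof}
Name the blocks of $b$ so that $b_{(1)}$ has at least two entries and $b_{(2)}$ is the other block. If $\|b_{(2)}\| \ge 0.9 \|b_{(1)}\|$, then take $b^\circ$ from $b_{(2)}$. Transform $b_{(2)}$ orthogonally to a single positive entry, and spread $b_{(1)}$ equally over two entries. Otherwise take $b^\circ$ from $b_{(1)}$, and transform each block to a single nonnegative entry. In both cases $\|b^\circ\|^2/\|b\|^2 \ge 0.81/1.81 > 4/9$. One entry of the transformed $b$ equals $\|b^\circ\|$, and the others are at most $\ell = 0.9 \|b^\circ\|$.

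Scale $A$ so its entries have magnitude at most $\ell$, and rescale $\Gamma$ accordingly. Then scale $A$ and $b$ together until $\ell$ exceeds $\Gamma$ and the magnitudes of all constants in the program. With $\theta = \uu/3$, define
\[
\varphi(v) = v + \theta \, \mathrm{sign}(v) \max \{ |v| - \ell, 0 \} .
\]
This function fixes the constants and the entries of $A$, and it carries the entries of $b$ to those of $b'$. It is odd and increasing. All its difference quotients, including $\varphi(v)/v$, lie in $[1,1+\theta]$. Hence each of
\[
\frac{\varphi(v \pm w)}{\varphi(v) \pm \varphi(w)} , \qquad
\frac{\varphi(vw)}{\varphi(v)\varphi(w)} , \qquad
\frac{\varphi(v/w)}{\varphi(v)/\varphi(w)} , \qquad
\frac{\varphi(\sqrt v)}{\sqrt{\varphi(v)}}
\]
lies between $(1+\theta)^{-2} \ge 1-\uu$ and $(1+\theta)^2 \le 1+\uu$, unless its numerator and denominator both vanish.

Use these ratios as the factors $1+\xi$ in the run for $(A,b')$. By induction, that run holds $\varphi(v)$ wherever the exact run for $(A,b)$ holds $v$. Negation preserves this relation because $\varphi$ is odd. The runs take the same branches because $\varphi$ is increasing. The outputs agree because $\varphi$ fixes the entries of $y$.
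\end{proof}

\subsection{When $\XxA$ Does Not Govern the Error}
\label{sec:when}

The direction $b^\circ$ was chosen without regard to $A$. It nevertheless accounts for any large excess of $\Xxb$ over $\XxA$.

\begin{lemma}
\label{lem:excess}
If $x \ne 0$ and $b^\circ$ is as in lemma \ref{lem:twins}, then
\[
\Xxb \le \frac94 \, \frac{\|\Jxb \, b^\circ\|}{\|x\|} + \frac52 \, \XxA .
\]
\end{lemma}

\begin{proof}
Let $\|f\| = \|b\|$. Since $\ip{b}{b^\circ} = \pm\|b^\circ\|^2$, one can write $f = s b^\circ + v$ with $\ip{b}{v} = 0$ and $|s| \le \|b\|^2/\|b^\circ\|^2$. Thus $|s| \le 9/4$ and $\|v\| \le \frac52 \|b\|$. The vector $w = Jv$ is orthogonal to $b$, so
\[
X = J (wb^t - bw^t)/\|b\|^2
\]
satisfies $Xb = v$ and $\|X\| = \|v\|/\|b\| \le 5/2$. Because $JX$ is skew-symmetric, the matrices $e^{\zeta X}$ preserve $q$. All the problems $(e^{\zeta X}A, e^{\zeta X}b)$ therefore have the solution $x$. Differentiating at $\zeta = 0$ gives $\Jxb \, v = -\JxA \, \mathrm{vec}(XA)$, whose norm is at most $\frac52 \XxA \|x\|$. Add the contribution of $s b^\circ$ and maximize over $f$.
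\end{proof}

\begin{theorem}
\label{thm:forward}
Let $(A,b)$ be an ILS problem with $m \ge 3$ and solution $x \ne 0$. Every algorithm in the standard model can commit an error of norm at least
\[
\boxed{\; \frac{\uu}{135} \left( \Xxb - \frac52 \XxA \right) \|x\| \;}
\]
on some problem equivalent to $(A,b)$ or to the $(A,b')$ of lemma \ref{lem:twins}.
\end{theorem}

\begin{proof}
Let $x'$ solve $(A,b')$. The solution is linear in $b$, so $x'-x = (\uu/30) \Jxb \, b^\circ$ exactly. By lemma \ref{lem:excess}, $\|x'-x\|$ is at least twice the stated quantity. Apply lemma \ref{lem:twins} with $\Gamma = \|x\| + \|x'-x\|$. If $\|y\| > \Gamma$, then $\|y-x\| > \|x'-x\|$. Otherwise $y$ can be returned for both problems, and it is at least $\|x'-x\|/2$ from one of the solutions.
\end{proof}

The bound has no remainder term, and its constants do not depend on the dimensions.

\subsection{First Example}
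\label{sec:first}

The $2 \times 1$ example of \citet[sec.\ 3.2]{Grcar2010} can be padded to any dimensions with $n \le m_+$. For $0 < \alpha \le \pi/4$, let
\begin{equation}
\label{eqn:first}
A = \left[ \, \cos(\tfrac\pi4 - \alpha) e_1 + \sin(\tfrac\pi4 - \alpha) e_m , \; e_2, \dots, e_n \, \right] , \qquad b = e_1 + e_m .
\end{equation}
The columns of $A$ are orthonormal and $M = \mathrm{diag}(\sin 2\alpha, 1, \dots, 1)$. The only nonzero entry of $x$ is $x_1 = 2^{-1/2}\sec\alpha \le 1$, and $\|r\| = x_1$. By (\ref{eqn:jacobians}), a perturbation $E$ changes the solution to first order by
\[
\Delta x_1 = -x_1^2 (E_{1,1} + E_{m,1}) , \qquad
\Delta x_j = \ip{Ee_j}{r} - x_1 E_{j,1} \quad (j \ge 2) .
\]
These expressions involve disjoint sets of entries of $E$, so $\|\JxA\| \le \sqrt2 \, x_1$. Consequently
\[
\XxA \le \sqrt{2n} , \qquad \Xxb = \csc\alpha , \qquad \bhp = \sqrt n \, \sec\alpha \csc\alpha .
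\]
The solution and these three quantities are continuous in $b$, and $b' \to b$ as $\uu \to 0$. Theorem \ref{thm:forward} thus has the following consequence.

\begin{corollary}
\label{cor:forward}
Let $m \ge 3$, and fix a sufficiently small $\alpha > 0$. For all sufficiently small $\uu$, every algorithm in the standard model can commit a relative error of at least
\[
\frac{\bhp \, \uu}{150\sqrt n} \qquad \mbox{on a problem with} \quad \XxA \le 2\sqrt n \quad \mbox{and} \quad \bhp \ge \frac1\alpha .
\]
Up to equivalence, the matrix of this problem is the one in (\ref{eqn:first}).
\end{corollary}

The margin stays fixed as $\uu \to 0$, so the instability is a first-order effect. Although $\bhp$ greatly overestimates the effect of every perturbation to $A$ in this example, it does not overestimate the order of the worst rounding error of any algorithm.

\section{Backward Errors}
\label{sec:backward}

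This section determines the smallest backward error that can be guaranteed. Subsection \ref{sec:second} gives the example for the lower bound. Subsections \ref{sec:moving} and \ref{sec:qr} prepare the upper bound, and subsection \ref{sec:optimal} states the result.

From here on, $\uu$ is sufficiently small. The positive constants $c$ and $C$, and those implied by $\O$, depend only on the dimensions unless stated otherwise. Constants without subscripts may change between occurrences.

\subsection{Second Example}
\label{sec:second}

For a unit vector $b$ and $\tau > 0$, let
\begin{equation}
\label{eqn:second}
A_\tau = [ \, b + \tau Jb, \; V \, ] ,
\end{equation}
where $V$ has $n-1$ orthonormal columns, $V_- = 0$, and $V^tb = 0$. Such a $V$ exists because $n \le m_+$. The value of $q(b)$ can be recovered from any vector that has a small backward error for this problem.

\begin{lemma}
\label{lem:probe}
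There is $c > 0$ with the following property. If $\|b\| = 1$, $|q(b)| \le \tau^2$, and $0 < \tau \le c$, then $d(A_\tau) \ge \tau/(10\sqrt n)$. If moreover $y$ satisfies the optimality condition for $(A_\tau+E,b+f)$, where $\|E\|_F \le c\tau$ and $\|f\| \le c\tau^2$, then $\|y\| \le 1$, and $z = 2A_\tau y - b$ satisfies
\[
\|z\| \le C\tau , \qquad |q(z) - q(b)| \le C ( \tau \|E\|_F + \|f\| ) .
\]
\end{lemma}

\begin{proof}
With $\beta = q(b)$,
\[
M = A_\tau^tJA_\tau = \mathrm{diag}(2\tau + \beta + \tau^2\beta, 1, \dots, 1) , \qquad A_\tau^tJb = (\tau+\beta) e_1 .
\]
The eigenvalues of $M$ are at least $\tau$, and $\|A_\tau\| \le 2$. Perturbations of norm at most $\tau/5$ therefore preserve admissibility, which gives the margin. The exact solution is $x = (\frac12 + \O(\tau)) e_1$.

Let $\gamma = \|E\|_F + \|f\| \le 2c\tau$. The optimality condition for $y$ reads
\[
My = (\tau+\beta) e_1 + \O(\gamma(1+\|y\|)) .
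\]
Hence $\|y-x\| \le C(\gamma/\tau)(1+\|y\|)$, and so $\|y - e_1/2\| \le 1/4$ when $c$ is small. The last $n-1$ equations then give $y_j = \O(\gamma)$ for $j \ge 2$.

Put $s = 2y_1-1$, so $|s| \le 1/2$. Both $z$ and $\tilde z = 2(A_\tau+E)y - (b+f)$ are within $\O(\gamma)$ of
\[
z_0 = sb + (1+s)\tau Jb , \qquad \mbox{for which} \quad q(z_0) = 2s(1+s)\tau + \O(\tau^2) .
\]
By (\ref{eqn:identity}), $q(\tilde z) = q(b+f) = \beta + \O(\|f\|) = \O(\tau^2)$. Comparing the two values gives
\[
|s|\tau \le |2s(1+s)|\tau \le C\tau^2 + C\gamma(|s|+\tau) .
\]
For small $c$ the term $C\gamma|s|$ can be absorbed on the left, so $s = \O(\tau)$. Thus $z$ and $\tilde z$ have norms $\O(\tau)$, and $q(z) = q(\tilde z) + \O(\gamma\tau) = \beta + \O(\gamma\tau + \|f\|)$.
\end{proof}

\subsection{Moving Errors into the Matrix}
\label{sec:moving}

There is a converse for matrices with orthonormal columns. A small residual in the optimality condition can be charged to the matrix, provided the difference in (\ref{eqn:identity}) is small enough. Two lemmas make this precise.

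\begin{lemma}
\label{lem:quadric}
For every $z \in \reals^m$ and real $D$, there is $\tilde z$ with $q(\tilde z) = q(z)+D$ and
\[
\|\tilde z - z\| \le \sqrt2 \, \min \{ |D|/\|z\|, \; |D|^{1/2} \} ,
\]
where the first term is omitted if $z=0$.
\end{lemma}

\begin{proof}
By exchanging the blocks, assume $D>0$. Let $P = \|z_+\|$ and $N = \|z_-\|$. Lengthen $z_+$ to $P+s$, in any direction if $P=0$, and shorten $z_-$ to $\max\{N-s,0\}$. The vector moves by at most $\sqrt2 \, s$. The form increases by $2(P+N)s$ for $s \le N$, and by $2Ps+s^2+N^2$ for $s \ge N$. The increase is continuous and is at least $\max\{\|z\|s, s^2\}$. Choose $s$ to make it equal $D$.
\end{proof}

Given $b \ne 0$, a matrix $Q$ with orthonormal columns, and a vector $y$, write
\begin{equation}
\label{eqn:notation}
a = Qy , \qquad r = b-a , \qquad z = a-r , \qquad \sigma = \|a\| + \|r\| .
\end{equation}
Note that $\|y\| = \|a\|$, $\|b\| \le \sigma \le \|b\| + \|z\|$, and $q(b)-q(z) = 4\ip{a}{r}$.

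\begin{lemma}
\label{lem:transfer}
If $0 < \epsilon \le 0.01$ and
\[
\mbox{(a)} \quad \|Q^tJr\| \le \epsilon\sigma , \qquad\quad
\mbox{(b)} \quad |q(z)-q(b)| \le \epsilon\sigma(\|z\| + \epsilon\sigma) ,
\]
then $\tilde Q^tJ(b-\tilde Qy) = 0$ for some $\tilde Q$ with $\|\tilde Q - Q\| \le C\epsilon$.
\end{lemma}

\begin{proof}
Scale $b$ and $y$ so $\sigma = 1$. The first step is to find a splitting $b = \tilde a + \tilde r$ with
\begin{equation}
\label{eqn:splitting}
\ip{\tilde a}{\tilde r} = 0 , \qquad \|\tilde a - a\| \le C\epsilon\|a\| , \qquad \|Q^tJ\tilde r\| \le C\epsilon\|\tilde r\| .
\end{equation}
Starting from any $b = a_0+r_0$, apply lemma \ref{lem:quadric} to $z_0 = a_0-r_0$ with $D = 4\ip{a_0}{r_0}$, and put $w = (\tilde z - z_0)/2$. Since $q(\tilde z) = q(b)$, the vectors $\tilde a = a_0+w$ and $\tilde r = r_0-w$ satisfy $\ip{\tilde a}{\tilde r} = 0$. There are three cases.

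Case 1, $\|a\| \ge 1/4$ and $\|r\| \ge 1/4$: Take $a_0 = a$ and $r_0 = r$. Hypothesis (b) gives $\|w\| \le 2\epsilon$. Together with (a), this proves (\ref{eqn:splitting}).

Case 2, $\|a\| < 1/4$: Take the same $a_0$ and $r_0$. Now $\|z_0\| \ge 1/2$ and $|\ip{a}{r}| = |y^tQ^tJr| \le \epsilon\|a\|$, so $\|w\| \le 6\epsilon\|a\|$. This proves (\ref{eqn:splitting}), by (a) and $\|r\| > 3/4$.

Case 3, $\|r\| < 1/4$: Let $h = JQQ^tJr$, so $\|h\| \le \epsilon$. Take $a_0 = a+h$ and $r_0 = r-h$. Then $Q^tJr_0 = 0$, whence $|\ip{a_0}{r_0}| = |\ip{h}{r_0}| \le \epsilon\|r_0\|$. Since $\|z_0\| \ge 1/2 - 2\epsilon$, it follows that $\|w\| \le 6\epsilon\|r_0\|$. This proves (\ref{eqn:splitting}), because $Q^tJ\tilde r = -Q^tJw$ and $\|a\| > 3/4$.

Now let $\Pi$ be the orthogonal projector onto the orthogonal complement of $J\tilde r$, and set
\[
\tilde Q = \Pi \left( Q + (\tilde a - a) y^t/\|y\|^2 \right) .
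\]
If $y=0$, then $\tilde a = 0$ and the rank-one term is omitted. In either event $\tilde Qy = \Pi\tilde a = \tilde a$ and $\tilde Q^tJ\tilde r = 0$, which is the optimality condition. Finally,
\[
\|\tilde Q - Q\| \le \|Q^tJ\tilde r\|/\|\tilde r\| + \|\tilde a - a\|/\|a\| \le C\epsilon ,
\]
where a term with zero denominator is absent.
\end{proof}

The form of $\tilde Q$ is familiar from backward errors for ordinary least squares \citep*{Walden1995}. For later use, (a) implies $|q(z)-q(b)| \le 4\epsilon\sigma^2$, so
\begin{equation}
\label{eqn:automatic}
\mbox{(a) alone gives both (a) and (b), with $\epsilon$ replaced by $4\epsilon\sigma/\|z\|$.}
\end{equation}

\subsection{The QR--Cholesky Method}
\label{sec:qr}

The upper bounds come from variants of the method of \citet{Chandrasekaran1998}. Three standard results are needed \citep[thm.\ 19.4 and eqn.\ 19.13; thms.\ 10.4 and 10.7; thm.\ 8.5]{Higham2002}.
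\begin{enumerate}
\item Householder factorization computes $R$ and $\hat Q$ such that $QR = A + \O(\uu\|A\|_F)$ and $\hat Q = Q + \O(\uu)$, for some $Q$ with orthonormal columns.
\item If a symmetric $T$ has least eigenvalue above $C\uu\|T\|$, then Cholesky's method for $Ty=g$ runs to completion, and $(T+\Delta T)y = g$ with $\|\Delta T\| = \O(\uu\|T\|)$.
\item Substitution for $Rx=y$ gives $(R+\Delta R)\hat x = y$ with $|\Delta R| \le C\uu|R|$ entrywise.
\end{enumerate}

Suppose $d(A) \ge K\uu$. The constant $K$ is chosen last, large compared to the others. Then $QR$ is admissible, and the least eigenvalue $\lambda \le 1$ of $Q^tJQ$ satisfies
\begin{equation}
\label{eqn:lambda}
\lambda \ge d(A)/2 .
\end{equation}
To see this, let $v$ be a unit eigenvector, $P = \|Q_+v\|$, and $N = \|Q_-v\|$. Thus $P^2+N^2 = 1$ and $P^2-N^2 = \lambda > 0$. Multiplying the positive block of $QR$ by $N/P$ destroys admissibility, and $1-N/P = \lambda/(P^2+PN) \le \lambda$. Hence $d(A) \le \lambda + C\uu$.

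For a shift $\mu = \O(\uu)$, form and solve
\begin{equation}
\label{eqn:shifted}
(\hat Q^tJ\hat Q + \mu I) \, y = \hat Q^tJb
\end{equation}
by Cholesky's method. The method succeeds by (\ref{eqn:lambda}). In the notation (\ref{eqn:notation}), the computed $y$ satisfies
\begin{equation}
\label{eqn:residual}
Q^tJr = \mu y + e , \qquad \|e\| \le C_0 \uu (\|b\| + \|y\|) \le 2C_0\uu\sigma ,
\end{equation}
where $C_0$ does not depend on $\mu$. The last step is always to solve $Rx=y$ by substitution. If lemma \ref{lem:transfer} applies to $y$, then $\hat x$ satisfies the optimality condition for $b$ and the matrix
\begin{equation}
\label{eqn:final}
\tilde Q (R+\Delta R) = A + \O((\epsilon+\uu)\|A\|_F) .
\end{equation}
When $\epsilon = \O(\uu)$, the margin makes this matrix admissible, so $\eta_0 = \O(\uu)$. The case $b=0$ is trivial and is ignored.

\subsection{The Attainable Backward Error}
\label{sec:optimal}

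\begin{theorem}
\label{thm:backward}
Let $m \ge 3$ and $n \le m_+$. There are positive constants $c$, $C$, $K$, depending only on the dimensions, such that the following holds for all sufficiently small $\uu$, all $0 \le \omega \le 1$, and all $K\uu \le \delta \le c$. For each algorithm in the standard model, take the supremum of the $\eta_\omega$ it can commit on problems with $d(A) \ge \delta$. The infimum $\eta^*$ of these values over all algorithms satisfies
\[
\boxed{\; \frac{c \, \uu}{\omega + \delta + \sqrt{\uu}} \; \le \; \eta^* \; \le \; \frac{C \, \uu}{\omega + \delta + \sqrt{\uu}} \;}
\]
In particular, $\eta^*$ has order $\sqrt{\uu}$ when $\omega = 0$ and $K\uu \le \delta \le \sqrt{\uu}$.
\end{theorem}

\begin{proof}
Part 1, the lower bound: Take a unit vector $b$ with $q(b)=0$, and let $\tau = \max\{\sqrt{\uu}, 10\sqrt n \, \delta\}$. Then $d(A_\tau) \ge \delta$ by lemma \ref{lem:probe}. Suppose an algorithm always has $\eta_\omega < \epsilon$, where $\epsilon = c_1\uu/(\omega+\tau)$ and $c_1$ is small. Note that
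\[
\epsilon \le c_1\tau , \qquad \epsilon\tau \le c_1\uu , \qquad \epsilon\omega \le c_1\uu \le c_1\tau^2 .
\]
Apply lemma \ref{lem:twins} to $(A_\tau,b)$ with $\Gamma = 1$, and let $y$ be the output of the exact run. Lemma \ref{lem:probe} shows that $\|y\| \le 1$, and that $z = 2A_\tau y - b$ has $\|z\| \le C\tau$ and $|q(z)| \le Cc_1\uu$.

The same $y$ can therefore be returned for $(A_\tau,b')$. It must solve some $(A_\tau+E',b'+f')$ with $\|E'\|_F \le C\epsilon$ and $\|f'\| \le Cc_1\uu$. The vector $z' = 2(A_\tau+E')y - (b'+f')$ is within $\O(\epsilon+\uu)$ of $z$. By (\ref{eqn:identity}),
\[
|q(b'+f')| = |q(z')| \le |q(z)| + C(\epsilon+\uu)\tau \le C(c_1+\tau)\uu .
\]
On the other hand $\|b^\circ\|^2 = 1/2$, so $|q(b')| \ge \uu/30$, and $|q(b'+f')| \ge \uu/30 - Cc_1\uu$. These inequalities are incompatible when $c_1$ and $\tau$ are small. Thus $\eta^* \ge c_1\uu/(\omega+\tau)$.

Part 2, the upper bound $C\uu/\omega$: Use (\ref{eqn:shifted}) with $\mu = 0$. If $\|z\| \ge \sigma/5$, then (\ref{eqn:residual}) and (\ref{eqn:automatic}) show that lemma \ref{lem:transfer} applies with $\epsilon = \O(\uu)$. Otherwise $\sigma \le \frac54\|b\|$. Then $h = JQQ^tJr$ has norm $\O(\uu\|b\|)$, and $\hat x$ solves $(Q(R+\Delta R), b-h)$. In both cases $\eta_\omega \le C\uu/\omega$. This part recovers the known stability of the method.

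Part 3, the upper bound $C\uu/\delta$: The same computation has $\|z\| \ge \lambda\sigma/5$. This is clear if $\|a\| < \sigma/4$. Otherwise it follows from (\ref{eqn:lambda}) and
\[
\|a\| \, \|z\| \ge \ip{a}{z} = q(a) - \ip{a}{r} \ge \|a\| \, (\lambda\|a\| - 2C_0\uu\sigma) .
\]
Suppose $\lambda \ge C_1\sqrt{\uu}$ for a large constant $C_1$. By (\ref{eqn:automatic}), lemma \ref{lem:transfer} applies with $\epsilon = 40C_0\uu/\lambda$. The least eigenvalue of $\tilde Q^tJ\tilde Q$ is at least $\lambda - C\uu/\lambda > 0$, and $R+\Delta R$ is nonsingular. So the matrix (\ref{eqn:final}) is admissible and $\eta_0 \le C\uu/\lambda$. By (\ref{eqn:lambda}), $\eta_0 \le C\uu/\delta$ whenever $\delta \ge 2C_1\sqrt{\uu}$.

Part 4, the upper bound $C\sqrt{\uu}$: Before factoring $A$, multiply its positive block by $1+s$, where $s = 2C_1\sqrt{\uu}$. Then $QR = \mathrm{diag}((1+s)I, I)(A+E)$ with $\|E\|_F = \O(\uu\|A\|_F)$, and $A+E$ is admissible. Every $v$ in the range of $Q$ thus has $\|v_+\| \ge (1+s)\|v_-\|$, so
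\[
\lambda \ge \frac{(1+s)^2-1}{(1+s)^2+1} \ge \frac s2 = C_1\sqrt{\uu} .
\]
The argument of part 3 now applies to this $Q$ and gives $\eta_0 \le s + C\uu/\lambda = \O(\sqrt{\uu})$.

Since $\eta_\omega \le \eta_0$, the best of parts 2, 3, and 4 is the stated upper bound.
\end{proof}

Part 1 uses only the optimality conditions of the perturbed problems. The lower bound therefore remains true if, as in \citet{Diao2016}, the perturbed matrix is not required to be admissible.

\section{One Accurate Number}
\label{sec:number}

This section shows that the uncertainty in $q(b)$ is the only obstacle to stability. Consider any arithmetic that obeys the standard model, but that may have more operations or more properties. Floating point arithmetic without underflow or overflow is an example. The accuracy required of a computed value $\hat\beta$ for $\beta = q(b)$ is
\begin{equation}
\label{eqn:accuracy}
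|\hat\beta - \beta| \le L \, \uu \|b\| \left( |\beta|^{1/2} + \uu\|b\| \right) .
\end{equation}
In other words, the signed length $\mathrm{sign}(\beta)|\beta|^{1/2}$ should be known to within $\O(\uu\|b\|)$, as the Euclidean length always is.

\begin{theorem}
\label{thm:number}
Let $m \ge 2$ and $n \le m_+$, and let $\uu$ be sufficiently small. The following hold in any such arithmetic.

(i) Given $\hat\beta$ that satisfies (\ref{eqn:accuracy}), every ILS problem with $d(A) \ge K\uu$ can be solved with $\eta_0 \le C\uu$ by a number of standard operations proportional to $mn^2 + mn\log(1/\uu)$. Here $K$ and $C$ depend on $L$ and the dimensions.

(ii) Given a solver with $\eta_0 \le C\uu$ for all $m \times n$ problems with $d(A) \ge K\uu$, a value $\hat\beta$ that satisfies (\ref{eqn:accuracy}) can be computed for every $b$ by standard operations and at most $\log_2(1/\uu)$ calls to the solver. Here $L$ depends on $K$, $C$, and the dimensions.
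\end{theorem}

\begin{proof}
The analysis takes $\|b\| = 1$. The programs do not rescale $b$. They instead multiply their thresholds, and the matrix $V$ of (\ref{eqn:second}), by the appropriate power of the computed $\|b\|$. Constants in the proof may depend on those in the hypotheses.

Part 1, the initial interval for (i): Solve (\ref{eqn:shifted}) with $\mu = -6C_0\uu$ and $\mu = 6C_0\uu$ to get $y^{(0)}$ and $y^{(1)}$, respectively. By (\ref{eqn:residual}), both satisfy hypothesis (a) of lemma \ref{lem:transfer} with $\epsilon = \O(\uu)$. For each, compute $2\hat Qy - b$, which gives $z$ with error $\O(\uu(1+\|z\|))$.

If either computed vector has norm at least $1/3$, then $\|z\| \ge 1/4$ and $\sigma \le 5\|z\|$. By (\ref{eqn:automatic}), the lemma applies to that $y$ with $\epsilon = \O(\uu)$, and substitution finishes the solution.

Otherwise both have $\|z\| \le 1/2$, so $1/4 \le \|y\| \le 3/4$, and $\|e\| \le 5C_0\uu\|y\|$ in (\ref{eqn:residual}). Define
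\[
y(s) = (1-s)y^{(0)} + sy^{(1)} , \qquad z(s) = 2Qy(s) - b , \qquad F(s) = q(z(s)) - \beta .
\]
At $s=0$ and $s=1$ the value of $F$ is $-4y^t(\mu y+e)$. Hence $F(0) > 0 > F(1)$. Hypothesis (a) holds with $\epsilon = \O(\uu)$ for all $0 \le s \le 2$, because $Q^tJr$ is affine in $s$ and $\sigma \ge 1$. It remains to satisfy (b).

Part 2, bisection for (i): Put $W(s) = \uu(\|z(s)\| + \uu)$. The vector $z(s)$ is bounded and is computed with error $\O(\uu)$, so $q(z(s))$ is computed with error $\O(W(s))$. Since $|\beta|^{1/2} \le \|z(s)\| + |F(s)|^{1/2}$, condition (\ref{eqn:accuracy}) gives
\[
|\hat\beta - \beta| \le LW(s) + L\uu|F(s)|^{1/2} \le CW(s) + \tfrac12 |F(s)| .
\]
Thus if the computed $q(z(s))$ is at least $\hat\beta$, then $F(s) \ge -CW(s)$. If it is less than $\hat\beta$, then $F(s) \le CW(s)$. Bisection by this test, starting from $s_0 = 0$ and $s_1 = 1$, maintains
\[
F(s_0) \ge -CW(s_0) , \qquad F(s_1) \le CW(s_1) .
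\]
Each midpoint has relative error $\O(\uu)$. During $\lceil \log_2(1/\uu) \rceil$ steps the points therefore stay in $[0,2]$, and at the end $|s_0-s_1| = \O(\uu)$. Then $\|z(s_0)-z(s_1)\| = \O(\uu)$, so both $W(s_1)$ and $F(s_0)-F(s_1)$ are $\O(W(s_0))$. It follows that $F(s_0) = \O(W(s_0))$, which is (b) with $\epsilon = \O(\uu)$.

The error $\O(\uu)$ in forming $y(s_0)$ changes only the constants in (a) and (b). Lemma \ref{lem:transfer} and (\ref{eqn:final}) now give $\eta_0 = \O(\uu)$. The cost is one QR factorization, two solutions of (\ref{eqn:shifted}), and one product with $\hat Q$ for each bisection step.

Part 3, the converse (ii): The program maintains $\tau$ and an estimate with
\begin{equation}
\label{eqn:invariant}
|\hat\beta - \beta| \le C_2 \uu\tau .
\end{equation}
Initially $\tau$ is a constant small enough for lemma \ref{lem:probe}, and $\hat\beta$ comes from direct evaluation. Let $C_3 \ge 32C_2$ be large. Stop if $\tau \le C_3\uu$, for then (\ref{eqn:accuracy}) holds. Otherwise the error in $\hat\beta$ is at most $\tau^2/32$. Stop also if $|\hat\beta| \ge \tau^2/8$, for then $|\beta| \ge \tau^2/16$, and (\ref{eqn:invariant}) again implies (\ref{eqn:accuracy}).

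If neither test stops the program, then $|\beta| \le \tau^2/5$. Halve $\tau$, after which $|\beta| \le \tau^2$. These inequalities leave room for rounding in the tests and in the halving. Form $A_\tau$ with error $\O(\uu)$, taking $V_+$ from columns $2$ to $n$ of a Householder matrix for $b_+$. If $C_3$ is large enough, then the computed matrix has margin at least $K\uu$, and the solver's output $y$ satisfies lemma \ref{lem:probe} with $\|E\|_F = \O(\uu)$ and $f=0$. The lemma gives $\|y\| \le 1$, $\|z\| = \O(\tau)$, and $q(z) = \beta + \O(\uu\tau)$. Evaluating $q(2A_\tau y - b)$ adds an error $\O(\uu\tau)$. Take the result as the new $\hat\beta$.

The constants in these errors do not depend on $C_2$ or $C_3$. One may therefore choose $C_2$ so that (\ref{eqn:invariant}) is restored, and then choose $C_3$. There are at most $\log_2(1/\uu)$ halvings.
\end{proof}

\section{Discussion}

Theorem \ref{thm:number} shows that both restrictions on the lower bounds are necessary. When $m=2$, the formula $q(b) = (b_1-b_2)(b_1+b_2)$ has relative error $\O(\uu)$ in the standard model, so $\eta_0 = \O(\uu)$ is attainable. The $2 \times 1$ size of Grcar's first example is thus the only indefinite size for which the model permits stability with respect to $A$ alone.

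The lower bounds also depend on the model. They say that no analysis based only on the factors $1+\xi$ can prove better bounds. They do not say that a particular machine commits the worst errors. In binary floating point arithmetic with rounding to nearest, and without underflow or overflow, the compensated dot product of \citet*{Ogita2005} takes a number of operations proportional to $m$ and gives
\[
|\hat\beta - \beta| \le \uu|\beta| + \O(\uu^2\|b\|^2) .
\]
This implies (\ref{eqn:accuracy}), because $|\beta| \le \|b\| \, |\beta|^{1/2}$. For floating point data, the algorithm of theorem \ref{thm:number} then has first-order relative error $\O(\XxA \, \uu)$. Near the example (\ref{eqn:first}), that is smaller by a factor of order $\alpha$ than anything that can be guaranteed in the standard model.

Theorem \ref{thm:backward} also settles the choice of normalizing factor in that model. For $m \ge 3$ and $0 \le \omega \le 1$, backward error $\O(\uu)$ is attainable on all numerically well-posed problems if and only if $\omega$ is bounded away from zero. The customary factor $\|b\|$ cannot be reduced by more than a constant.

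\section{Conclusion}

For ordinary least squares problems, allowing backward errors in $b$ is a convenience. For indefinite problems with three or more equations, in the standard model, it is a necessity: forbidding them raises the optimal backward error from order $\uu$ to order $\sqrt{\uu}$. The cancellation that Grcar discovered makes some solutions insensitive to $A$ while leaving them sensitive to the single number $b^tJb$. The constants in theorem \ref{thm:backward} have been allowed to depend on the dimensions, and their optimal growth remains to be found.

{
\frenchspacing
\raggedright
}

\end{document}
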